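# Epistemic Planning with a Single Unit of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Belardinelli and Rendsvig's model of epistemic planning, actions change only information and attention, and attention can only fall. We determine what this small amount of change costs. Take at least two agents, and actions with propositional preconditions and questions, where preconditions may mention attention and costs may depend on the event. Without attention, plan existence is known to be in PSPACE. If one agent has one unit, it is TOWER-complete, even for a fixed initial state and a single fixed action. When the whole task is input and goals have modal depth at most $d\ge2$, it is $(d-1)$-EXPSPACE-complete with one unit and $d$-EXPSPACE-complete with binary budgets. We also delimit their decidability theorem for No Free Lunch actions. It fails once one fixed, cost-free propositional action is added. If the No Free Lunch actions carry no background information, it survives the addition of all propositional actions.

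## 1 Introduction

Epistemic planning asks for a sequence of actions that brings agents into a desired state of knowledge. In Dynamic Epistemic Logic (DEL) the problem is undecidable, so much work concerns restricted classes of actions [5]. A standard restriction is to make all preconditions propositional.

Belardinelli and Rendsvig [4] obtain decidability in another way. Their agents pay for information from a finite stock of attention, and planning is decidable for *No Free Lunch* (NFL) actions, in which every informative question has a price. They also place attention actions strictly between DEL actions without postconditions and DEL actions with postconditions.

This leaves two questions. How much of the power of postconditions does attention provide? And can the decidability theorem be extended to agents who observe plain facts for free?

Both answers come from one construction. An agent with one unit of attention can spend it only once, but another agent may be unsure *when* she spent it. Reasoning about that moment amounts to quantifying over positions in the plan. This suffices to emulate monadic second-order logic on plans.

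Sec. 2 recalls the model, and Sec. 3 presents the emulation. Sec. 4 contains the main results, for two or more agents. With propositional actions, one unit of attention raises plan existence from PSPACE to TOWER, and we find the exact complexity for every goal depth $d\ge2$. The solution sets of such tasks are exactly the regular languages. We then show that one propositional action and one public announcement together make planning undecidable. Decidability returns when NFL actions have jointly exhaustive preconditions. Sec. 5 compares the results and lists open questions.

To our knowledge, propositional attention actions have not been studied before. For DEL with propositional preconditions, plan existence is in PSPACE without postconditions [9]. With propositional postconditions it is decidable [17], it is in $(d+1)$-EXPTIME at goal depth $d$, and its solution sets are regular [3]. Non-elementary lower bounds for nested knowledge are well known for systems whose state changes freely [11]. The closest result is [7], which finds the exact space complexity of temporal-epistemic model checking at each alternation depth. What is new here is that one irreversible bit produces the whole hierarchy. We use Stockmeyer's nested counters [16], and our upper bounds adapt the bounded-depth method of [6, 17]. Counter machines were used for epistemic planning in [2], and iterated updates were used to prove undecidability in [12, 14].

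Two lemmas are sketched in the text and proved in the Proof Appendix.

## 2 States, Actions and Types

### 2.1 Attention States

Fix a finite set $I$ of agents containing distinct $a$ and $b$, and let $N$ be an attention bound. Formulas are built with $\neg,\wedge,K_i$ from $\top$, ordinary atoms, and the attention atoms $(\alpha_i=n)$ and $(\alpha_i<n)$ for $n\le N$. We write $\hat K_i$ for $\neg K_i\neg$. A formula without modalities is *propositional*.

**Definition 1.** An *attention state* consists of a finite set $W$ of worlds, equivalence relations $R_i$, a valuation, an actual world, and maps $A_i:W\to\{0,\dots,N\}$ constant on $R_i$-classes. The attention atoms describe the value of $A_i$. A *one-unit state* has $A_a=1$ and $A_i=0$ for all $i\ne a$, at every world.

Validity and entailment, written $\vDash$, refer to attention states.

### 2.2 Attention Actions

**Definition 2.** An *attention action* consists of a finite set $E$ of events, an actual event, preconditions $pre(e)$, and, for each agent $i$:

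- equivalence relations $Q_i$ and $Q_i^*$ on $E$;
- a formula $q_i$, her *question*;
- costs $c_i(\varphi,e)\in\mathbb N$, constant along $Q_i\cup Q_i^*$, with $c_i(\top,e)=0$.

We abbreviate $c_i(q_i,e)$ to $c_i(e)$.

**Definition 3.** Two events *answer $q_i$ alike* if both or neither of their preconditions entail $q_i$. Let $Q_i^k$ be the transitive closure of
$$Q_i\cup\{(e,f)\in Q_i^*: c_i(e)>k,\text{ or }e,f\text{ answer }q_i\text{ alike}\}.$$
The *update* of a state with the action has as worlds the pairs $(w,e)$ with $w\vDash pre(e)$. Such a pair inherits the valuation of $w$ and has attention $\max\{0,A_i(w)-c_i(e)\}$. It is $i$-related to $(v,f)$ iff $wR_iv$ and $(e,f)\in Q_i^{A_i(w)}$. The action is *applicable* if the actual world and event form such a pair, which then becomes actual.

This is the event relation used in the appendix of [4], closed under transitivity so that updates are always attention states. Our lower bounds do not depend on this detail: their actions have $Q_i=Q_i^*$, so $Q_i^k=Q_i$.

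**Definition 4.** An action is

- *propositional* if its preconditions and questions are;
- *NFL* if $Q_i^*=E\times E$ and $c_i(\varphi,e)>0$ for all $i$, $e$ and $\varphi\ne\top$;
- *exhaustive* if its background information $\bigvee_e pre(e)$ is valid.

The public announcement of $\varphi$ is an NFL action with one event, precondition $\varphi$, and all questions $\top$.

### 2.3 Types

**Definition 5.** Fix an initial state with worlds $W$, and let $h$ be a world of a state reached from it. The *label* $tp_0(h)$ consists of the initial world from which $h$ descends and the attention values at $h$. The *$(k+1)$-type* of $h$ is
$$tp_{k+1}(h)=\big(tp_0(h),\ (\{tp_k(h'):hR_ih'\})_{i\in I}\big).$$

**Lemma 6.**

1. The $k$-type of a world determines the truth there of all formulas of modal depth at most $k$.
2. If an action's preconditions have depth at most $m$, then $tp_k(h,e)$ is computable from $tp_{k+m}(h)$ and $e$, given the action and its relations $Q_i^n$.
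3. There are at most $t_k$ $k$-types, where $t_0=|W|(N+1)^{|I|}$ and $t_{k+1}=t_0\,2^{|I|t_k}$.

*Proof.* Items 1 and 3 are immediate inductions. For item 2, the new label is determined by the old label and $e$. If $k>0$, take each $tp_{k-1+m}(h')$ in the $i$-component of $tp_{k+m}(h)$. By item 1, it tells us which events $f$ have $h'\vDash pre(f)$. For those with $(e,f)\in Q_i^{A_i(h)}$, compute $tp_{k-1}(h',f)$ recursively. These types form the new $i$-component. ∎

## 3 Emulating Monadic Logic

### 3.1 Formulas on Marked Words

Let $\Gamma$ be a finite alphabet and $\mathcal V$ a finite set of variables. Put $\Delta=\Gamma\times\{-,0,+\}^{\mathcal V}$. A *marked word* $u\in\Delta^*$ is a word over $\Gamma$ with one *track* of marks for each variable. For $Y\subseteq\mathcal V$, write $u\approx_Yu'$ if $u$ and $u'$ have equal length and differ at most on the tracks of $Y$.

**Definition 7.** There are three kinds of *test*:

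- $\mathrm{occ}(\delta)$ says that the letter $\delta\in\Delta$ occurs.
- $\mathrm{pos}(x)$ says that the track of $x$ has the form $(-)^*\,0\,(+)^*$.
- $\mathrm{dist}_k(\delta,\delta')$, for $k\ge1$, says that $u_t=\delta$ and $u_{t+k}=\delta'$ for some $t$.

*Word formulas* are built from tests by Boolean connectives and quantifiers $\exists Y$. Here $u\vDash\exists Y\psi$ iff $u'\vDash\psi$ for some $u'\approx_Yu$.

A Boolean combination of tests has *rank* 1 and *block* $\emptyset$. A Boolean combination of formulas $\exists Y\psi$, all with the same $Y$ and with each $\psi$ of rank $r$, has rank $r+1$ and block $Y$.

**Lemma 8.** Every word formula can be converted in polynomial time into an equivalent ranked formula over the same variables.

*Proof.* Prefixing $\exists\emptyset$ preserves meaning, raises the rank by one and makes the block empty. Working from the inside out, use this to give the operands of each connective the same rank and block. ∎

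A variable $x$ satisfying $\mathrm{pos}(x)$ denotes the position marked $0$. Any variable may instead be read as the set of positions marked $+$.

A *local condition* $\theta(z)$ on a position $z$ is a subset of $\Delta$. Examples are "$z<x$", "$z=x$", "$z\in S$", "$z$ carries $\gamma$", and their Boolean combinations. The statement $\exists z\,\theta(z)$ is the rank-1 formula $\bigvee_{\delta\in\theta}\mathrm{occ}(\delta)$. Hence $x<y$, $\theta(x)$, $S\subseteq S'$ and $S=\emptyset$ all have rank 1.

### 3.2 From Word Formulas to Goals

Fix a finite set of tests and an initial budget $\beta\le N$ for agent $a$. We require $\beta\ge1$ if there is a pos test, and $\beta>k$ for each $\mathrm{dist}_k$ test.

**Moves.** Each test $\tau$ offers some *moves* $(g,c)$ at each letter of $\Delta$, where $g$ is a guard on $a$'s attention and $c$ is a cost. A *run* on $u$ starts with attention $\beta$. At each letter, it picks a move whose guard holds and pays the cost. We now list the moves and the translation $tr(\tau)$, in which $p_\tau$ is a fresh atom.

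- For $\mathrm{occ}(\delta)$, every letter except $\delta$ offers $(\top,0)$. A run exists iff $\delta$ does not occur. Put $tr(\tau)=\neg\hat K_bp_\tau$.

- For $\mathrm{pos}(x)$, a letter offers $(\alpha_a=\beta,0)$, $(\alpha_a=\beta,1)$ or $(\alpha_a=\beta-1,0)$, according as its $x$-mark is $-$, $0$ or $+$. Some run ends with attention $\beta-1$ iff the test holds. Put $tr(\tau)=\hat K_b(p_\tau\wedge\alpha_a=\beta-1)$.

- For $\mathrm{dist}_k(\delta,\delta')$, every letter offers $(\alpha_a=\beta,0)$, $(\beta-k<\alpha_a<\beta,1)$ and $(\alpha_a=\beta-k-1,0)$. In addition, $\delta$ offers $(\alpha_a=\beta,1)$, and $\delta'$ offers $(\alpha_a=\beta-k,1)$. A run that starts paying does so at a $\delta$. It must then keep paying, and it can make its $(k+1)$-th payment only at a $\delta'$. So some run ends with $\beta-k-1$ iff the test holds. Put $tr(\tau)=\hat K_b(p_\tau\wedge\alpha_a=\beta-k-1)$.

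**The state.** There is a *control world* $w_{Y,Z}$ for all $Y,Z\subseteq\mathcal V$, and a *test world* $w_\tau$ for each test. Put $H_a(w_{Y,Z})=Y$, $H_b(w_{Y,Z})=Z$ and $H_b(w_\tau)=\emptyset$. These are the tracks hidden from each agent.

Agent $b$ relates worlds with equal $H_b$. Agent $a$ relates control worlds with equal $H_a$, and each test world only to itself. Every world $w$ has its own atom $p_w$, with $p_{w_\tau}=p_\tau$. Everywhere, $a$ has attention $\beta$ and nobody else has any. The actual world is a control world $w^*$, chosen in each application.

**The actions.** For each $\gamma\in\Gamma$ there is an action $X_\gamma$. For every $\delta\in\Delta$ with first component $\gamma$, it has

- an event $(w,\delta)$ for each control world $w$, with precondition $p_w$ and cost $0$;
- an event $(w_\tau,\delta,g,c)$ for each test $\tau$ and each move $(g,c)$ of $\tau$ at $\delta$, with precondition $p_\tau\wedge g$ and cost $c$.

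Agent $a$ asks some fixed atom, and the stated cost applies to all her questions other than $\top$. The other agents ask $\top$ and have no costs.

Events beginning with $(w,\delta)$ and $(w',\delta')$ are $Q_b$-related iff $wR_bw'$ and $\delta\approx_{H_b(w)}\delta'$. The relation $Q_a$ is defined in the same way on control events, using $R_a$ and $H_a$, and is the identity on test events. Thus costs are constant on $Q_a$-classes, as required. Any further agents have total relations throughout. Put $Q_i^*=Q_i$. The actual event is $(w^*,\delta)$ with all marks $-$, so $X_\gamma$ is always applicable.

**The goal.** Let $i(r)=b$ for odd $r$ and $i(r)=a$ for even $r$. A control world $w$ *fits* a formula $\psi$ of rank $r$ if $H_{i(r)}(w)$ is the block of $\psi$. Let $\mathit{fit}_\psi$ be the disjunction of the atoms of these worlds. The translation commutes with Boolean connectives, and for $\psi$ of rank $r$,
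$$tr(\exists Y\psi)=\hat K_{i(r+1)}\big(\mathit{fit}_\psi\wedge tr(\psi)\big).$$
The modal depth of $tr(\psi)$ is at most the rank of $\psi$. For fixed $\mathcal V$, the whole construction takes polynomial time, with numbers written in binary.

**Proposition 9.** After $X_{\gamma_1},\dots,X_{\gamma_n}$, the descendants of a control world $w$ are the pairs $(w,u)$, where $u$ ranges over all markings of $\gamma_1\cdots\gamma_n$. If $w$ fits $\psi$, then
$$(w,u)\vDash tr(\psi)\quad\text{iff}\quad u\vDash\psi .$$

*Proof.* A descendant of $w$ chooses one marked letter at each step. Likewise, the descendants of $w_\tau$ are the triples $(w_\tau,u,\rho)$, where $\rho$ is a run of $\tau$ on $u$. Relations between descendants are computed componentwise. We use induction on rank.

At rank 1 we have $H_b(w)=\emptyset$. The $p_\tau$-worlds that are $b$-related to $(w,u)$ therefore correspond exactly to the runs of $\tau$ on $u$. The claim follows from the description of the moves.

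Now consider a constituent $\exists Y\chi$ of a formula of rank $r+1$, and let $i=i(r+1)$. Then $H_i(w)=Y$. The control descendants $i$-related to $(w,u)$ are the $(w',u')$ with $H_i(w')=Y$ and $u'\approx_Yu$. Since $i(r)\ne i$, exactly one such $w'$ fits $\chi$. By induction, $tr(\exists Y\chi)$ holds at $(w,u)$ iff some $u'\approx_Yu$ satisfies $\chi$. ∎

### 3.3 Measuring Long Distances

Exact lower bounds require us to gain one exponential per rank. Fix $d$, and let $\mathcal V$ be the union of disjoint pools $Y_2,\dots,Y_d$ of six variables each.

An *$r$-formula* is a formula of rank $r$ that uses block $Y_j$ at each rank $j\ge2$. These formulas are closed under Boolean connectives. An *$r$-condition* is a local condition that ignores the tracks of $Y_2,\dots,Y_r$. Any rank-1 formula that ignores these tracks becomes an equivalent $r$-formula when prefixed with $\exists Y_r\cdots\exists Y_2$.

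Designate some letters of $\Gamma$, and call the positions carrying them *cells*. For a cell $z$, write $z+k$ for the $k$-th cell after it. Let $D_k(\theta,\theta')$ be the statement that, for some cell $z$, the cell $z+k$ exists and $\theta(z)$ and $\theta'(z+k)$ hold.

**Definition 10.** Rank $r$ *measures* $k$ on $\mathcal W\subseteq\Gamma^*$ if, for all $r$-conditions $\theta,\theta'$, some $r$-formula expresses $D_k(\theta,\theta')$ on all markings of words in $\mathcal W$.

**Lemma 11.** If $r<d$ and rank $r$ measures $1$ and $\ell$ on $\mathcal W$, then rank $r+1$ measures $1$ and $\ell2^\ell$ on $\mathcal W$. Each new formula is assembled from boundedly many old ones, pos tests and statements $\exists z\,\theta(z)$.

*Proof sketch.* Guess a binary counter of width $\ell$ between the two cells, and check that it runs from $0$ to $2^\ell-1$ once. See the Proof Appendix. ∎

To start the induction without dist tests, we write addresses into the plan. Given a finite set $\Theta$ of *tiles* and $n\ge1$, let
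$$\Gamma=(\Theta\times\{0,1\})\cup\{1,\dots,n\}.$$
The cells are the positions with letters in $\Theta\times\{0,1\}$. A cell is *flagged* if its second component is $1$.

The *address* of a cell $x$ is the $n$-bit number whose $j$-th bit is set iff the letter $j$ occurs between $x$ and $x+1$. The last cell has address $0$. A word is *ruled* if addresses increase by one modulo $2^n$ from cell to cell, and the flagged cells are exactly those with address $0$. Every sequence of tiles is carried by some ruled word: assign addresses backwards from the last cell.

**Lemma 12.** Let $d\ge2$. A 2-formula defines the ruled words, and rank 2 measures $1$ and $2^n$ on them. The formulas use only occ and pos tests and are computable in time polynomial in $|\Gamma|$.

*Proof sketch.* Once a cell and its successor are marked, each address bit is a rank-1 formula. Two cells are $2^n$ apart iff their addresses agree and the counter wraps once between them. See the Proof Appendix. ∎

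## 4 Planning with Propositional Attention Actions

**Definition 13.** A *task* consists of an attention state, a finite set of actions and a goal formula. A *solution* is a finite applicable sequence of these actions after which the goal holds at the actual world. A task is *propositional* if all its actions are. *Plan existence* asks whether a given task has a solution.

States and actions are listed explicitly. Only the costs $c_i(e)$ are listed, and numbers are in binary.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE allows space $\exp_k(\mathrm{poly})$, with hardness under polynomial-time reductions. The class TOWER allows time or space bounded by a tower of exponentials of elementary height, with hardness under elementary reductions [15].

### 4.1 The Price of One Unit

If nobody has attention, the attention atoms are constant. Each propositional action then behaves as a DEL action with relations $Q_i^0$, propositional preconditions and no postconditions. Plan existence is therefore in PSPACE [9].

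**Theorem 14.** Fix $d$, and consider plan existence for propositional tasks whose goals have modal depth at most $d$.

1. If $d\ge2$ and $N\ge1$ is fixed, the problem is $(d-1)$-EXPSPACE-complete. Hardness holds for one-unit initial states.
2. If $d\ge1$ and $N$ is part of the input, the problem is $d$-EXPSPACE-complete.

*Proof. Upper bounds.* The entailments in Definition 3 are propositional and can be decided in polynomial space. By Lemma 6 with $m=0$, a machine can guess a plan action by action while storing only the $d$-type of the actual world.

For fixed $d$, storing and updating this type takes space polynomial in $t_{d-1}$ and the input. We have $t_{d-1}\le\exp_{d-1}(\mathrm{poly})$ in case 1, and $t_{d-1}\le\exp_d(\mathrm{poly})$ in case 2. Savitch's theorem removes the nondeterminism.

*Lower bounds.* Put $k=d-1$ in case 1 and $k=d$ in case 2. For any $n\ge1$ and tile set $\Theta$, we first make rank $d$ measure $1$ and a number $\ell\ge\exp_k(n)$ that does not depend on $\Theta$.

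- In case 1, use ruled words and $\beta=1$. Start from Lemma 12, and apply Lemma 11 a total of $d-2$ times.
- In case 2, let $\Gamma=\Theta$, let every position be a cell, and take $\beta=N=2^n+1$. Disjunctions of dist tests measure $1$ and $2^n$ at rank 1. Apply Lemma 11 a total of $d-1$ times.

Now take a deterministic one-tape machine using space $\exp_k(\mathrm{poly})$, and an input for it. Choose $n$ polynomial in the input length so that every configuration fits into $\ell-1$ symbols with a blank to spare.

Write the computation as $y_0y_1y_2\cdots=\#\kappa_0\#\kappa_1\cdots$. Here each configuration $\kappa_j$ has length $\ell-1$, the state is attached to the scanned symbol, and a halting configuration repeats forever. There is a local rule $f$, with $f(\cdot,\#,\cdot)=\#$, such that
$$y_{j+\ell}=f(y_{j-1},y_j,y_{j+1})\qquad(j\ge1).$$
Write $\kappa_0=v_1\cdots v_m\square\cdots\square$, where $\square$ is the blank.

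A tile is a triple of symbols together with a *stage* $\sigma\in\{0,\dots,m+3\}$. Its middle symbol must be $\#$ at stages $0$ and $m+2$, must be $v_\sigma$ at stages $1,\dots,m$, and must be $\square$ at stage $m+1$. We impose four requirements.

- **(a)** The triples of adjacent cells overlap in two symbols. The stage rises by one, except that it may also stay at $m+1$ or at $m+3$.
- **(b)** Whenever $z+\ell$ exists, its middle symbol is $f$ applied to the triple at $z$.
- **(c)** Some cell $z$ has stage $0$ while $z+\ell$ has stage $m+2$.
- **(d)** Some middle symbol contains the accepting state.

Requirements (a) and (b) are conjunctions of polynomially many negated statements $D_1$ and $D_\ell$. Requirement (c) is one statement $D_\ell$, and (d) has rank 1. In case 1 we also require the word to be ruled, raising that formula to rank $d$ by vacuous quantifiers. The conjunction is a $d$-formula $\psi$ that is computable in polynomial time and independent of the marks.

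Suppose a word satisfies $\psi$, and number its cells from $0$. By (a), only cell $0$ can have stage $0$. By (a) and (c), the middle symbols of cells $0,\dots,\ell$ are $y_0,\dots,y_\ell$. By (a), (b) and induction, all the middle symbols spell a prefix of $y$. By (d), the machine accepts. Conversely, a sufficiently long prefix of an accepting computation supplies a word satisfying $\psi$.

Choose $w^*$ to fit $\psi$. By Proposition 9, the task with actions $X_\gamma$ and goal $tr(\psi)$ has a solution iff the machine accepts. ∎

If the depth of the goal is unrestricted, nothing else needs to vary.

**Theorem 15.** Plan existence for propositional tasks is TOWER-complete. Hardness holds for one fixed one-unit state and one fixed action, with only the goal as input.

*Proof.* The algorithm above uses a tower of height linear in the input, which gives membership.

For hardness, we use the fact that equivalence of star-free expressions over $\{0,1\}$ is TOWER-complete [16; 15, Sec. 3.1]. Taking symmetric differences, their nonemptiness problem is TOWER-hard too.

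Let $\Gamma$ be a singleton and $\mathcal V=\{S,x,y,m\}$. Include all occ and pos tests, and put $\beta=1$ and $w^*=w_{\mathcal V,\mathcal V}$. This fixes the state and the action.

For an expression $e$, define $\varphi_e(x,y)$ to say, for positions $x\le y$, that the characteristic word of $S$ on $[x,y)$ belongs to $e$. We use the usual three-variable translation. The cases $\emptyset,\varepsilon,0,1$ have rank 1, union and complement are Boolean, and
$$\varphi_{ee'}(x,y)=\exists\{m\}\big(\mathrm{pos}(m)\wedge x\le m\le y\wedge\varphi_e(x,m)\wedge\varphi_{e'}(m,y)\big).$$
Each recursive call reuses the position variable that is not one of its arguments.

Let $\chi$ be a ranked version of $\mathrm{pos}(x)\wedge\mathrm{pos}(y)\wedge x\le y\wedge\varphi_e(x,y)$, given by Lemma 8. The world $w^*$ fits $\exists\mathcal V\chi$ whatever its rank. By Proposition 9, the goal $tr(\exists\mathcal V\chi)$ is achievable iff $e$ is nonempty. ∎

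Attention actions cannot emulate all postconditions action by action [4, Sec. 3]. For solution sets of propositional tasks, this difference disappears.

**Corollary 16.** Up to naming the actions, the solution sets of propositional tasks with one-unit initial states are exactly the regular languages. Goals of modal depth 3 suffice. In particular, every DEL task with propositional pre- and postconditions has the same solution set as some such task.

*Proof.* By Lemma 6, the types at the depth of the goal are the states of a finite automaton that recognizes the solutions.

Conversely, given a finite automaton, follow Büchi [8] and quantify one set variable for each of its states. These sets describe an accepting run iff they partition the positions and there is no violation at the first position, at the last position, or at two adjacent positions. This condition has rank 2 with block $\{x,y\}$. If the automaton rejects the empty word, also require that some position exists. The resulting formula has rank 3, and Proposition 9 applies with $\beta=1$.

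The last claim follows because those DEL tasks have regular solution sets [3, Thm. 3]. ∎

### 4.2 Adding No Free Lunch Actions

Propositional actions and NFL actions each have a decidable plan existence problem. Their union does not.

**Theorem 17.** There are a state in which nobody has attention, a cost-free propositional action $X$, and a goal of modal depth 2, for which the following is undecidable: given a public announcement $P$, does the task with actions $\{X,P\}$ have a solution?

*Proof.* Use Sec. 3.2 with singleton $\Gamma$, $\beta=0$ and $w^*=w_{\mathcal V,\mathcal V}$. There are ten set variables: $C=(C_0,C_1,C_2)$, a copy $C'$ of these three, a variable $F$, and auxiliaries $U_1,U_2,U_3$.

Include all occ tests and one extra test, $\mathrm{live}$. It offers the move $(\top,0)$ at every letter, and its translation is $\hat K_bp_{\mathrm{live}}$. Call the resulting action $X$.

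After $X^n$, each marked word $u$ of length $n$ has exactly one associated descendant of $w_{\mathrm{live}}$, its *token*. Our announcement will delete only tokens. Since $X$ is propositional, every reachable state is the state after some $X^n$ with some tokens missing. The proof of Proposition 9 applies to such states when $\mathrm{live}$ is read as "the token of $u$ is present".

Let $\mathrm{full}$ say that $F$ contains every position. The goal is the translation of the rank-2 formula
$$\exists\mathcal V\,(C_0=C_1=C_2=\emptyset\wedge\neg\mathrm{live})\ \wedge\ \neg\exists\mathcal V\,(\neg\mathrm{full}\wedge\neg\mathrm{live}).$$

*The announcement.* Take a deterministic two-counter machine with instructions $0,\dots,h$, where $h$ halts. A configuration lists the instruction and the two counters. It is undecidable whether such a machine halts from $(0,0,0)$ [13]. We let a marked word represent the configuration $(|C_0|,|C_1|,|C_2|)$.

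The formula
$$S\lessdot S'\ :=\ S\subsetneq S'\wedge\neg\exists\{U_3\}\,(S\subsetneq U_3\subsetneq S')$$
says that $S'$ extends $S$ by one element. We express $|S|=j+1$ recursively as $\exists\{U\}(U\lessdot S\wedge|U|=j)$, taking $U$ to be $U_1$ and $U_2$ alternately.

Let $\mathrm{step}(C,C')$ have one disjunct for each branch of each non-halting instruction. The disjunct fixes $|C_0|$ and $|C_0'|$, and describes the counters using $\lessdot$, equality and emptiness. On a word of length $n$, some $C'$ satisfies $\mathrm{step}$ iff the represented configuration has a successor with all entries at most $n$. Every such $C'$ represents that successor. Put
$$\chi=\mathrm{full}\wedge\Big(|C_0|=h\ \vee\ \exists C'\big(\mathrm{step}(C,C')\wedge\exists C\,(C=C'\wedge\neg\mathrm{live})\big)\Big).$$

Using Lemma 8 and further prefixes $\exists\emptyset$, give $\chi$ odd rank and empty block. Then $tr(\chi)$ is a Boolean combination of $\hat K_b$-formulas. It therefore has the same value at the token of $u$ as at the $b$-related world $(w_{\emptyset,\emptyset},u)$, and $w_{\emptyset,\emptyset}$ fits $\chi$.

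Let $P$ announce $\neg(p_{\mathrm{live}}\wedge tr(\chi))$. This action is always applicable, and it deletes exactly the remaining tokens of words that satisfy $\chi$.

*Plans of the form $X^nP^j$.* By induction on $j$, a word lacks its token after $X^nP^j$ iff both of the following hold:

- the word satisfies $\mathrm{full}$;
- from the configuration it represents, the machine halts in fewer than $j$ steps, with all entries staying at most $n$.

Hence some plan of this form is a solution iff the machine halts from $(0,0,0)$.

*Other plans.* Take any solution, and drop each occurrence of $P$ that deletes nothing. Suppose an $X$ follows a remaining $P$. Some word $u$ lacks its token before that $X$, so all its extensions lack tokens afterwards. In the final state, one of these extensions fails $\mathrm{full}$. This contradicts the second conjunct of the goal. The shortened solution therefore has the form $X^nP^j$. ∎

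The proof relies on background information, which NFL actions deliver at no cost. If it is excluded, the decidability theorem of [4] does extend.

**Theorem 18.** Plan existence is decidable, and TOWER-complete, for tasks in which every action is either propositional or an exhaustive NFL action.

*Proof.* Hardness is Theorem 15.

For membership, note first that entailment is decidable in elementary time. Filtration through subformulas and attention values gives every satisfiable $\varphi$ an attention model with at most $2^{|\varphi|}(N+1)^{|I|}$ worlds. In that model, two worlds are $i$-related when they agree on $A_i$ and on the $K_i$-subformulas.

Call an occurrence of an exhaustive NFL action *idle* if every agent either asks $\top$ or has no attention in any world. At an idle occurrence, attention is unchanged, the event relations are total, and every world has a copy. Projection onto the old state is then a bisimulation that preserves labels (cf. [4, Sec. 2]), and so it preserves all types. By Lemma 6, deleting the occurrence from a solution leaves a solution.

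Each non-idle occurrence lowers $\max_wA_i(w)$ for some $i$, and no action raises these maxima. A shortest solution thus contains at most $N|I|$ non-propositional actions.

Let $d$ be the depth of the goal, and let $m$ bound the depth of the preconditions. Start from the actual world's type of depth $d+mN|I|$, and guess a plan with at most $N|I|$ non-propositional actions. By Lemma 6, each of these loses $m$ levels of the type, while propositional actions lose none. Enough depth remains to evaluate the goal. The space required is a tower of elementary height. ∎

## 5 Final Remarks

For propositional tasks with at least two agents, the complexity of plan existence is as follows.

| Attention | Goal depth at most $d$, for $d\ge2$ | Arbitrary goals |
|---|---|---|
| None | in PSPACE [9] | in PSPACE [9] |
| One unit, or any fixed positive bound | $(d-1)$-EXPSPACE-complete | TOWER-complete |
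| Binary budgets | $d$-EXPSPACE-complete | TOWER-complete |

The upper bounds in the last row remain valid if propositional postconditions are added. One includes the current valuation in the labels, of which there are still only exponentially many. So after the first unit, all further attention and all propositional factual change together add only one exponential.

Solution sets show the same jump. Without attention they are closed under permutation, because the actions commute [10]. With one unit they are arbitrary regular languages.

The actions in the lower bounds of Theorems 14 and 15 are not NFL. Their costs depend on events that $b$ cannot distinguish, whereas an NFL action has the same costs at all events. In the constructed tasks, nobody spends attention in the actual history. It is enough that $b$ considers it possible.

Theorem 17 uses no attention, so it is also a result about ordinary two-agent S5 DEL without postconditions. Achilleos [1] has shown that DEL planning is undecidable with preconditions of modal depth 1. The two restrictions are incomparable. Our only modal precondition belongs to a public announcement, but its depth grows with the machine.

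Two questions remain open here. What is the least announcement depth that gives undecidability alongside propositional actions? And what is the complexity of propositional tasks when every question other than $\top$ has positive cost at every event, but the relations $Q_i^*$ are arbitrary?

## Proof Appendix

**Proof of Lemma 11.** To measure $1$, prefix the old formula with $\exists Y_{r+1}$. This preserves its meaning, since $(r+1)$-conditions ignore that pool.

To measure $\ell2^\ell$, let $Y_{r+1}=\{x,m,y,S,B,C\}$. Apply $\exists Y_{r+1}$ to the conjunction of the following conditions. In them, $z$ ranges over cells with $z\ge x$, and a condition mentioning $z+1$ or $z+\ell$ applies only when that cell exists.

1. The variables $x,m,y$ denote cells, $m=x+\ell$ and $m\le y$, and $\theta(x)$ and $\theta'(y)$ hold.
2. We have $x,y\in S$, and no cell strictly between $x$ and $m$ is in $S$. If $z+\ell\le y$, then $z\in S$ iff $z+\ell\in S$.
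3. No cell in $[x,m)$ is in $B$.
4. Every cell of $S\cap[x,y)$ is in $C$. If $z+1\le y$ and $z+1\notin S$, then $z+1\in C$ iff $z\in B\cap C$.
5. If $z+\ell<y$, then $z+\ell\in B$ iff $z$ lies in exactly one of $B$ and $C$.
6. If $z+1\le y$ and $z+1\in S$, then $z\in B\cap C$ iff $z+1=y$.

The equation $m=x+\ell$ is $D_\ell(z=x,\ z=m)$. Each requirement on pairs of cells forbids boundedly many pairs of $r$-conditions, so it is a conjunction of negated statements $D_1$ or $D_\ell$. The rest consists of pos tests and local statements. The conjunction is therefore an $r$-formula of the stated form.

Suppose the conditions hold. By 1 and 2, the cells of $S$ in $[x,y]$ are $x,x+\ell,\dots,x+j\ell=y$ for some $j\ge1$. They divide $[x,y)$ into $j$ segments of $\ell$ cells. Read $B$ on each segment as a binary number, least significant bit first.

By 4, a cell is in $C$ iff all earlier bits of its segment are $1$. Thus 5 says that each number is the successor of the previous one modulo $2^\ell$. By 3, the first number is $0$. By 6, a number equals $2^\ell-1$ iff it is the last. Hence $j=2^\ell$.

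Conversely, suppose $y=x+\ell2^\ell$ with $\theta(x)$ and $\theta'(y)$. Then this counter and its carries satisfy all six conditions. ∎

**Proof of Lemma 12.** Let $\mathrm{link}(x,x')$ say that

- $x$ and $x'$ denote cells with $x\le x'$;
- no cell lies strictly between them;
- if $x=x'$, no cell lies after $x$.

This formula has rank 1. It holds iff $x'=x+1$, or $x'=x$ is the last cell. Under it, bit $j$ of the address of $x$ is given by the rank-1 formula
$$\exists z\,(x<z<x'\wedge z\text{ carries the letter }j).$$
Being zero, equality, and succession modulo $2^n$ are Boolean combinations of $O(n^2)$ such bit formulas. We use five variables $x,x',y,y',m$ from $Y_2$.

A word fails to be ruled iff the variables can be chosen so that one of the following holds:

- $\mathrm{link}(x,x')$, and the flag of $x$ disagrees with whether its address is zero;
- $\mathrm{link}(x,y)$, $x<y$ and $\mathrm{link}(y,y')$, and the address of $y$ is not the successor of the address of $x$.

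Both alternatives have rank 1, so a 2-formula defines the ruled words.

The statement $D_1(\theta,\theta')$ is expressed by
$$\exists Y_2\,\big(\mathrm{link}(x,y)\wedge x<y\wedge\theta(x)\wedge\theta'(y)\big).$$

For $D_{2^n}(\theta,\theta')$, apply $\exists Y_2$ to the conjunction of these rank-1 statements:

- $\mathrm{link}(x,x')$, $\mathrm{link}(y,y')$, $\theta(x)$ and $\theta'(y)$;
- $x$ and $y$ have equal addresses;
- $m$ denotes the only flagged cell in $(x,y]$.

In a ruled word, cells $x<y$ have equal addresses iff $y=x+j2^n$ for some $j\ge1$. In that case $(x,y]$ contains exactly $j$ flagged cells. The formula therefore expresses $D_{2^n}(\theta,\theta')$. ∎
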